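# Hardness of approximating controllability metrics maximization under sparsity constraints despite exact convex relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximization of a Gramian metric under $L^0/l^0$ constraints is equivalent, under a nondegeneracy condition, to its $L^1/l^1$ relaxation. This paper shows that the equivalence does not imply polynomial-time solvability when the data are written in binary. For the trace, the minimum eigenvalue and the average energy, it is NP-hard to approximate the optimal value within $n^{1-\varepsilon}$, where $n$ is the state dimension. This holds on a class of stable single-input oscillatory systems on which the relaxation is convex and exact, and on which the factor $3n$ is attainable. With several inputs, computing the optimal determinant to high precision is also NP-hard. Under the strong exponential time hypothesis, the linear growth in $\|A\|T$ of the cost of time discretization is essentially optimal for the single-input trace problem.

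**Keywords:** Sparse optimal control, node scheduling, controllability Gramian, hardness of approximation

## 1. Introduction

Sparse node scheduling decides when each actuator of a linear system is available, so that the system is easy to steer although the actuators are rarely used. The usual formulation maximizes a metric of the controllability Gramian over binary schedules with $L^0/l^0$ constraints. The usual remedy for its combinatorial nature is the $L^1/l^1$ relaxation.

For the trace metric, Ikeda and Kashima (2018) and Ikeda et al. (2021) gave conditions under which the relaxation is exact. Olshevsky (2019) described the optimal schedules explicitly for a single $L^0$ budget. The paper Ohtsuka et al. (2022) extended the equivalence to general differentiable metrics, but it left the computational cost open. Lower bounds are known for static actuator selection (Olshevsky, 2014; Jadbabaie et al., 2019; Ballotta and Joseph, 2026; see also the survey Ballotta et al., 2026). They rest on the integrality of the selection, so they do not apply to a problem with an exact convex relaxation. We know of no earlier computational lower bound for the continuous-time problem.

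This paper therefore studies the cost of the relaxed problem itself, for rational data written in binary. The main result, Theorem 1, is that approximation within $n^{1-\varepsilon}$ is NP-hard for the trace, the minimum eigenvalue and the average energy. It holds on a class of single-input systems where the relaxation is exact and the factor $3n$ is easy, so the exponent is sharp on that class. The determinant is easy to approximate within a constant on that class, but Theorem 2 shows that, with several inputs, it is NP-hard to compute to high precision.

The hard systems oscillate very many times within the horizon: $\|A\|T$ is not polynomially bounded in the input length. For the single-input trace problem this is necessary, because time discretization has a cost nearly linear in $\|A\|T$. Theorem 3 shows that no smaller power of $\|A\|T$ suffices under the strong exponential time hypothesis (SETH).

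Several ideas in the proofs come from earlier work.

- Encoding hard problems by oscillations goes back to Plaisted (1984); see Bell et al. (2010) for linear differential equations.
- The closest analogue of Theorem 1 for the trace is due to Håstad and Venkatesh (2004). For $m$ linear equations modulo 2, they showed by a randomized reduction that the advantage over a random assignment is hard to approximate within $m^{1/2-\varepsilon}$.
- Our reduction is deterministic. It uses a simplified form of the walk of Ta-Shma (2017) and the sample space of Alon et al. (1992).
- The energy metrics require the reduction to name a cheaply reachable state without knowing a solution of the encoded problem. We obtain one by combining a noise test in the style of Håstad (2001) with randomized solutions in the style of Feige and Kilian (1998).

Section 2 collects definitions and the cited results. Section 3 formulates the problems, constructs the hard systems and proves the lower bounds. Section 4 concludes.

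### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\succeq$ for the semidefinite order, and $\mathrm i$ for the imaginary unit. Expectation is denoted by $\mathbb E$, and the field with $Q$ elements by $\mathbb F_Q$. The $L^0$ norm of a function is the measure of its support, and the $l^0$ norm of a vector is its number of nonzero entries. Schedules that agree almost everywhere are identified.

## 2. Preliminary

Consider the system
$$\dot x(t)=Ax(t)+B\,\mathrm{diag}(v(t))u(t),\qquad t\in[0,T],$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $v(t)\in\{0,1\}^p$. Reversing time in $v$ does not affect the constraints below, so we write the controllability Gramian as
$$G(v)=\int_0^T e^{At}B\,\mathrm{diag}(v(t))B^\top e^{A^\top t}\,dt .$$
The same formula is used for $v(t)\in[0,1]^p$. We consider the metrics
$$K_r(G)=(\mathrm{Tr}\,G^r)^{1/r}\quad(r\le1,\ r\ne0),\qquad K_0(G)=(\det G)^{1/n},\qquad K_{-\infty}(G)=\lambda_{\min}(G),$$
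with $K_r(G)=0$ if $r<0$ and $G$ is singular. Throughout, $r$ is a fixed rational number or $-\infty$.

The quantity $1/K_{-\infty}$ is the worst-case energy needed to reach the unit sphere, and $1/K_{-1}$ is $n$ times the average energy. On positive semidefinite matrices each $K_r$ is continuous, concave, monotone and homogeneous of degree one. Moreover, $K_r(G+H)>K_r(G)$ for $H\succ0$ (Pukelsheim, 1993, Chapter 6).

We use two results from complexity theory.

**Fact 1 (Petrank, 1994).** There is $\delta_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a $\delta_0$ fraction of the edges monochromatic.

We call these *yes-graphs* and *no-graphs*, respectively.

**Fact 2 (Raz, 1998).** If a two-prover one-round game has value at most $1-\delta$, then its $g$-fold parallel repetition has value at most $2^{-\kappa_0 g}$. Here $\kappa_0>0$ depends only on $\delta>0$ and on the sizes of the answer sets.

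SETH (Impagliazzo and Paturi, 2001) asserts that for every $\delta>0$ there is $k$ such that $k$-SAT on $N$ variables cannot be decided in time $2^{(1-\delta)N}\mathrm{poly}(N)$. It is assumed only in Theorem 3.

## 3. Lower bounds

We first introduce a class of systems on which the relaxation is exact. We then encode graphs into this class and derive the lower bounds.

### 3.1 Problem formulation and relaxation

The two problems of Ohtsuka et al. (2022) are the following.

**Problem 1 (Main problem).** Maximize $J(v)=K_r(G(v))$ subject to $v(t)\in\{0,1\}^p$ and $\|v(t)\|_{l^0}\le\beta$ for all $t$, and $\|v_j\|_{L^0}\le\alpha_j$ for all $j$.

**Problem 2 (Relaxed problem).** Maximize $J(v)=K_r(G(v))$ subject to $v(t)\in[0,1]^p$ and $\|v(t)\|_{l^1}\le\beta$ for all $t$, and $\|v_j\|_{L^1}\le\alpha_j$ for all $j$.

Problem 2 is convex. An instance consists of rational $A,B,T,\alpha_j,\beta$ written in binary, and $L$ denotes its length. An algorithm *approximates the optimal value $J^*$ within $\gamma$* if it returns $\hat J$ with $\hat J\le J^*\le\gamma\hat J$.

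Put $\sigma=1/21$. Let $\mathcal C$ be the class of instances such that:

- $p=\beta=1$, $T=7$ and $0<\alpha<T$, where we write $B=b$ and $\alpha_1=\alpha$;
- $(A,b)$ is controllable and $n=2m$;
- the eigenvalues of $A$ are $-\sigma\pm\mathrm i\omega_k$ with distinct positive integers $\omega_1,\dots,\omega_m$.

For such frequencies, let $\omega_{\max}$ be the largest one and define
$$z(t)=[\cos\omega_1t,\ \sin\omega_1t,\ \dots,\ \cos\omega_mt,\ \sin\omega_mt]^\top=e^{A_0t}b_0,$$
where $A_0$ is block diagonal and skew-symmetric and $b_0=z(0)$. Controllable single-input pairs with the same spectrum are similar. Hence the pairs in $\mathcal C$ are exactly
$$A=S(A_0-\sigma I)S^{-1},\qquad b=Sb_0,\tag{1}$$
with $S$ rational and invertible. Their Gramians are
$$G(v)=SG_0(v)S^\top,\qquad G_0(v)=\int_0^7v(t)e^{-2\sigma t}z(t)z(t)^\top dt .$$
We repeatedly use
$$\|z(t)\|^2=m,\qquad \int_0^{2\pi}zz^\top dt=\pi I,\qquad \tfrac12\le e^{-2\sigma t}\le1\ \text{ on }[0,7].\tag{2}$$

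**Lemma 1 (exactness).** *On $\mathcal C$, Problems 1 and 2 have the same nonempty set of solutions for every $r$.*

*Proof.* By weak-$*$ compactness of the feasible set, the Gramians of Problem 2 form a compact convex set. Thus a solution $v^*$ exists. This set of Gramians is disjoint from the open convex set $\{G(v^*)+H:H\succ0\}$. Separation gives a nonzero $P\succeq0$ such that $v^*$ maximizes $\int qv\,dt$, where
$$q(t)=b^\top e^{A^\top t}Pe^{At}b .$$
The analytic function $q$ is not identically zero, by controllability. It satisfies $q(t+2\pi)=e^{-4\pi\sigma}q(t)$. Hence it is not constant on any set of positive measure.

Suppose that $\delta\le v^*\le1-\delta$ on a set $E$ of positive measure, for some $\delta>0$. Let $\bar q$ be the mean of $q$ on $E$. Adding a small positive multiple of $(q-\bar q)1_E$ to $v^*$ preserves feasibility and increases $\int qv\,dt$, a contradiction.

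So every solution of Problem 2 is binary. The feasible schedules of Problem 1 are exactly the binary feasible schedules of Problem 2, and the claim follows. ∎

For finite $r$, the gradient of $K_r$ at the optimal Gramian is positive definite. The argument for $q$ therefore shows that the nondegeneracy condition of Ohtsuka et al. (2022) holds throughout $\mathcal C$.

**Lemma 2 (upper bound).** *On $\mathcal C$, the value $J^*$ can be approximated in polynomial time within $3n$ for every $r$, and within $3$ for $r=0$. The constant relaxed schedule $\bar v=\alpha/T$ attains these factors.*

*Proof.* By (2), $G_0(\bar v)\succeq(\pi\alpha/14)I$, and every feasible $v$ has $\mathrm{Tr}\,G_0(v)\le\alpha n/2$. Hence
$$\frac{\pi\alpha}{14}K_r(SS^\top)\le J(\bar v)\le J^*\le\frac{\alpha n}{2}K_r(SS^\top).$$
For $r=0$ the factor $n$ can be dropped, because $K_0(G)=K_0(SS^\top)K_0(G_0)$ and $K_0(G_0)\le\mathrm{Tr}\,G_0/n$.

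The integers $\omega_k$ are computable in polynomial time from the characteristic polynomial, and $S$ from the controllability matrices of the two pairs in (1). Since $7/\pi<3$, it suffices to compute the eigenvalues of $SS^\top$ to a fixed relative accuracy. ∎

### 3.2 Encoding graphs into oscillators

A *test list* in $M$ variables is a finite sequence of triples $(a_e,\zeta_e,\rho_e)$, with $a_e\in\{0,\pm1\}^M$, $\zeta_e\in\{\pm1\}$ and rational $\rho_e\in(0,1]$. Its *level* is $\min_e\rho_e$. We call the list

- *realizable* if there is a random vector $y\in\{0,1\}^M$ with $\mathbb E_y\,\zeta_e(-1)^{a_e^\top y}=\rho_e$ for every $e$;
- *$\lambda$-flat* if $|\mathbb E_e\,\zeta_e\exp(\mathrm i\,a_e^\top\theta)|\le\lambda$ for all $\theta\in\mathbb R^M$, where $e$ is uniform.

The numbers $\rho_e$ are part of the list. They will give the coordinates of the cheaply reachable state.

**Lemma 3.** *Fix $\eta\in(0,1)$. From a graph one can construct in polynomial time a test list of level at least $2^{-\eta}$ that is realizable for yes-graphs and $\frac18$-flat for no-graphs. Its length is a power of two and is at least the number of edges.*

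*Proof.* Consider the following game. A uniform edge is sent to the first prover, who returns one of the six proper colorings of its endpoints. A uniform endpoint of that edge is sent to the second prover, who returns a color. The provers win if their answers agree. For a no-graph the value is at most $1-\delta_0/2$.

Repeat the game $g$ times in parallel, where $g$ is a large constant. The answer sets $\Sigma$ and $\Gamma$ have sizes $6^g$ and $3^g$. For each question pair $(U,U')$ there is a map $\psi:\Sigma\to\Gamma$ such that answers $(i,j)$ win exactly when $\psi(i)=j$.

Introduce variables $y_{U,i}$ and $y_{U',j}$ over $\mathbb F_2$. Attach to $(U,U')$ the affine functions
$$1+\sum_{i\in\Sigma}y_{U,i},\qquad y_{U',j}+\sum_{i\in\psi^{-1}(j)}y_{U,i}\quad(j\in\Gamma).\tag{3}$$
Let $k=\lfloor\eta|\Sigma|/4\rfloor$, which is at least $\eta|\Sigma|/8$ for large $g$. Generate a random affine function $\phi$ in three steps:

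1. Draw $(U,U')$ as in the game.
2. Add up a uniformly random subset of the functions (3).
3. Add $\sum_{l=1}^k\xi_l\,y_{U,i_l}$, with independent uniform $\xi_l\in\mathbb F_2$ and $i_l\in\Sigma$.

The last sum equals $\sum_{i\in\Sigma'}y_{U,i}$ for a set $\Sigma'$ with $|\Sigma'|\le k$. Assign to this outcome the number
$$\rho=1-2|\Sigma'|/|\Sigma|\ge1-\eta/2\ge2^{-\eta}.$$

For a yes-graph, fix a proper coloring and permute its colors uniformly and independently in each of the $g$ repetitions. This random strategy always wins, and its answer to each fixed $U$ is uniform on $\Sigma$. Let $y$ be its indicator vector. All functions (3) vanish at $y$, so $\mathbb E_y(-1)^{\phi(y)}=\rho$ for every outcome.

For a no-graph, fix any $y$, and let $w_U$ be the number of $i$ with $y_{U,i}=1$. Condition on $(U,U')$. If some function in (3) is nonzero at $y$, the mean of $(-1)^{\phi(y)}$ is zero. Otherwise $w_U\ge1$, and the mean is
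$$(1-w_U/|\Sigma|)^k\le\frac{|\Sigma|}{k\,w_U}.$$
In the latter case the support of $y_{U',\cdot}$ is nonempty, and each of its elements has a $\psi$-preimage in the support of $y_{U,\cdot}$. Provers who answer uniformly from these supports then win with probability at least $1/w_U$. By Fact 2, for large $g$,
$$0\le\mathbb E_\phi(-1)^{\phi(y)}\le(8/\eta)\,2^{-\kappa_0g}\le1/16 .$$

This mean is a multilinear polynomial in the numbers $(-1)^{y_j}$, where $j$ now runs over all $M$ variables. Its modulus is therefore at most $1/16$ on $[-1,1]^M$, and in particular at $(\cos\theta_1,\dots,\cos\theta_M)$.

Let $\zeta=(-1)^{\phi(0)}$. Let $a$ have independent uniform signs at the variables occurring in $\phi$, and zeros elsewhere. Then $\mathbb E\exp(\mathrm i\,a^\top\theta)$, taken over the signs, is the product of the corresponding cosines. At most $|\Sigma|+|\Gamma|$ signs are needed, so all our random choices range over a uniform sample space of polynomial size.

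Listing the outcomes $(a,\zeta,\rho)$ gives a list that is realizable for yes-graphs and $\frac1{16}$-flat for no-graphs. Repeat it cyclically up to the least power of two that is at least 16 times its length. The incomplete last copy adds at most $1/16$ to the flatness. ∎

The next lemma reduces the flatness at nearly the rate of independent sampling.

**Lemma 4.** *Take a test list of length $2^\ell$ and level at least $\rho$ in $M$ variables. Let $s\ge2$ and $k\ge1$ be integers, let $0<\lambda<1$, and let $Q$ be the least power of two with $Q\ge\ell s/\lambda$. One can construct a list of length $2^{\ell s}Q^{2sk}$ and level at least $\rho^{sk}$ in $Msk$ variables, in time polynomial in its size. It is realizable if the given list is, and it is $(s^2\lambda^{s-1})^k$-flat if the given list is $\lambda$-flat.*

*Proof.* Index the given list by $\mathbb F_2^\ell$, and view a point of $\mathbb F_2^{\ell s}$ as $s$ blocks of length $\ell$. Fix a nondegenerate $\mathbb F_2$-bilinear form on $\mathbb F_Q$. A *step* is the random vector
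$$\Delta=(\langle u^j,u'\rangle)_{j=0}^{\ell s-1}\in\mathbb F_2^{\ell s},$$
with $u,u'$ independent and uniform in $\mathbb F_Q$. For nonzero $\chi\in\mathbb F_2^{\ell s}$,
$$\mathbb E(-1)^{\chi^\top\Delta}=\Pr\Big[\sum_j\chi_ju^j=0\Big]\le\ell s/Q\le\lambda .$$
Thus the operator $(Hf)(X)=\mathbb Ef(X+\Delta)$ on $L^2(\mathbb F_2^{\ell s})$ splits as $H=\Pi+H_0$, where $\Pi$ projects onto the constants and $\|H_0\|\le\lambda$.

Start from a uniform $X_0$ and take $sk$ independent steps, visiting $X_1,\dots,X_{sk}$. Let $e_i$ be block $i\bmod s$ of $X_i$. Each outcome of the random choices contributes the triple
$$\Big((a_{e_1},\dots,a_{e_{sk}}),\ \prod_i\zeta_{e_i},\ \prod_i\rho_{e_i}\Big).$$
The length and level are as stated. If $y$ realizes the given list, then $sk$ independent copies of $y$ realize the new one.

Suppose the given list is $\lambda$-flat, and fix $\theta^1,\dots,\theta^{sk}\in\mathbb R^M$. Put $f_i(e)=\zeta_e\exp(\mathrm i\,a_e^\top\theta^i)$, so that $|\mathbb Ef_i|\le\lambda$. Let $D_i$ be the unitary operator of multiplication by $f_i$ evaluated at block $i\bmod s$. The quantity to be bounded is the mean of the function $HD_1HD_2\cdots HD_{sk}1$. It suffices to show
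$$\|HD_1\cdots HD_s\|\le s^2\lambda^{s-1},\tag{4}$$
since the same argument applies to each of the $k$ consecutive groups.

Expand each $H$ as $\Pi+H_0$. The $s+1$ terms with at most one $\Pi$ each have norm at most $\lambda^{s-1}$. Group the other terms by the positions $i<j$ of their first and last $\Pi$. The sum of such a group has $(i-1)+(s-j)$ outer factors $H_0$ and the middle factor
$$\Pi D_iHD_{i+1}\cdots HD_{j-1}\Pi=\Big(\mathbb E\prod_{l=i}^{j-1}f_l(e_l)\Big)\Pi .$$
Given the steps, $e_i,\dots,e_{j-1}$ are translates of distinct blocks of $X_0$, so they are independent and uniform. The scalar above therefore has modulus at most $\lambda^{j-i}$, and the group has norm at most $\lambda^{s-1}$. Since $1+s+\binom s2\le s^2$, inequality (4) follows. ∎

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and $C_0\ge1$. There is a polynomial-time algorithm that, given a yes-graph or a no-graph, either decides which it is or returns distinct odd positive integers $\omega_1,\dots,\omega_m$, vectors $c,x\in\mathbb Q^n$ with $n=2m$ and $c^\top x=1$, and an integer $R\ge C_0n^{1-\varepsilon}$, with the following properties.*

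*(i) For a yes-graph, some random time $\tau\in[0,1]$ satisfies $\|\mathbb Ez(\tau)-x\|\le\frac14$ and $\mathbb E\,c^\top z(\tau)\ge\frac34$.*

*(ii) For a no-graph, $(c^\top z(t))^2\le1/R$ for all $t\in\mathbb R$.*

*Proof.* Put $s=\lceil5/\varepsilon\rceil$ and apply Lemma 3 with $\eta=1/(2s)$. Let $2^\ell$ be the length of the list, and put $h=\lceil\sqrt\ell\rceil$. Graphs with boundedly many edges are decided directly, so we may assume that $\ell$ is large.

Apply Lemma 4 with its parameters $(s,k,\lambda)$ equal to $(2,h,1/8)$. The resulting list has length at most $2^{2\ell}(32\ell)^{4h}\le2^{3\ell}$ and level at least $2^{-h/s}$. For no-graphs it is $2^{-h}$-flat.

Apply Lemma 4 again, with parameters $(s,3sh,2^{-h})$, and put $Z=2^{3sh^2}$. The number $Z=2^{O(\ell)}$ is polynomial in the size of the graph. We have $Q\le6\ell s\,2^h$, and $(6\ell s)^{2s}\le2^h$ for large $\ell$. The final list therefore satisfies
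$$\text{length}\le Z^{2s+2},\qquad\text{level}\ge Z^{-1}.$$
It is realizable for yes-graphs. Since $s^2\le2^h$, it is $Z^{-(s-2)}$-flat for no-graphs. Its number of variables, again denoted by $M$, is polynomial.

If two entries have the same $a_e$ but different $\zeta_e\rho_e$, the list is not realizable and we answer "no". Otherwise put $D=26(M+1)Z^{2s+4}$ and
$$\omega(e)=\Big|1+\sum_{j=1}^Ma_{e,j}D^j\Big| .$$
These are odd integers with polynomially many bits. Reduction modulo $D$ and uniqueness of the digits show that $\omega(e)=\omega(e')$ only if $a_e=a_{e'}$. Let $\omega_1,\dots,\omega_m$ be the distinct values, so that $n\le Z^{2s+3}$.

Give $x$ the cosine coordinate $\zeta_e\rho_e$ and the sine coordinate $0$ at frequency $\omega(e)$. Define $c$ by
$$c^\top z(t)=\frac{\mathbb E_e\,\zeta_e\cos(\omega(e)t)}{\mathbb E_e\,\rho_e}.$$
Then $c^\top x=1$ and $\|c\|\le Z$. Put $R=Z^{2s-6}$. Since $\varepsilon(2s+3)\ge10$, we have $R\ge Zn^{1-\varepsilon}\ge C_0n^{1-\varepsilon}$.

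The numerator above is the real part of $e^{\mathrm it}\,\mathbb E_e\zeta_e\exp(\mathrm i\,a_e^\top\theta)$ at $\theta_j=D^jt$. Flatness thus gives $|c^\top z(t)|\le Z^{-(s-3)}$ for no-graphs, which is (ii).

For a yes-graph, let $y$ realize the list and put
$$\tau=\pi\sum_{j=1}^My_jD^{-j}\in[0,2\pi/D].$$
As $D$ is even, $D^j\tau$ is within $2\pi/D$ of $\pi y_j$ modulo $2\pi$. Each coordinate of $\mathbb Ez(\tau)-x$ therefore has modulus at most $2\pi(M+1)/D$. Hence $\|\mathbb Ez(\tau)-x\|\le1/(4Z)$, which gives both claims of (i). ∎

### 3.3 Inapproximability

We can now prove the main result. It covers the trace ($r=1$), the average energy ($r=-1$) and the minimum eigenvalue ($r=-\infty$).

**Theorem 1 (inapproximability).** *Fix $\varepsilon\in(0,1)$, and let $r$ be $-\infty$ or a nonzero rational number at most $1$. On the class $\mathcal C$, it is NP-hard to approximate the common optimal value of Problems 1 and 2 within $n^{1-\varepsilon}$. On the same class, approximation within $3n$ is possible in polynomial time.*

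*Proof.* The values coincide by Lemma 1, and the last claim is Lemma 2. Put $\nu=\min\{|r|,1\}$, apply Lemma 5 with $C_0>16\cdot2^{1/\nu}$, and set $\alpha=1/(4n\omega_{\max})$. We first estimate $G_0$ and then choose $S$.

For a yes-graph, take $v=v_1+v_2$ with
$$v_1(t)=\tfrac12\Pr[\tau\le t\le\tau+\alpha],\qquad v_2=\frac{\alpha}{4\pi}1_{[0,2\pi]}.$$
Both parts are at most $1/2$ and have integral $\alpha/2$, so $v$ is feasible for Problem 2. Let $\bar z=(2/\alpha)\int v_1z\,dt$. Since $\|\dot z\|\le n\omega_{\max}$, Lemma 5(i) gives $\|\bar z-x\|\le1/2$. Hence $xx^\top\preceq2\bar z\bar z^\top+\frac12I$. Jensen's inequality and (2) give
$$G_0(v)\succeq\frac12\Big(\frac\alpha2\bar z\bar z^\top+\frac\alpha4I\Big)\succeq\frac\alpha{16}(xx^\top+I).$$
Consequently this schedule satisfies
$$c^\top G_0c\ge\frac\alpha{16},\qquad x^\top G_0^{-1}x\le\frac{16}\alpha,\qquad (G_0^{-1})_{jj}\le\frac{16}\alpha .\tag{5}$$

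For a no-graph, every feasible schedule satisfies
$$c^\top G_0c\le\frac\alpha R,\qquad x^\top G_0^{-1}x\ge\frac R\alpha\ \text{ if }G_0\succ0,\qquad (G_0)_{jj}\le\alpha .\tag{6}$$
The first bound follows from Lemma 5(ii), and the second from $1=(c^\top x)^2\le(c^\top G_0c)(x^\top G_0^{-1}x)$.

Choose $j_0$ with $c_{j_0}x_{j_0}\ne0$, and put $\kappa=n^{-\lceil1/\nu\rceil}/R$, so that $n\kappa^{2\nu}\le R^{-\nu}\le1$. For $w\in\{c,x\}$, let $S_w$ be $\kappa I$ with row $j_0$ replaced by $w^\top$. Both matrices are invertible. We use the inequality $\mathrm{Tr}\,X^\nu\le\sum_jX_{jj}^\nu$ for $X\succeq0$, which follows from concavity of $t^\nu$.

*Case $r>0$.* Take $S=S_c$ in (1). Then $G_{j_0j_0}=c^\top G_0c$, and the other diagonal entries of $G$ are $\kappa^2(G_0)_{jj}$. For a yes-graph, (5) gives $J^*\ge\lambda_{\max}(G)\ge\alpha/16$. For a no-graph, (6) gives
$$\mathrm{Tr}\,G^r\le(\alpha/R)^r+n\kappa^{2r}\alpha^r\le2(\alpha/R)^r,$$
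so $J^*\le2^{1/\nu}\alpha/R$.

*Case $r<0$.* Take $S=(S_x^\top)^{-1}$, so that $G^{-1}=S_xG_0^{-1}S_x^\top$. Its diagonal entries are $x^\top G_0^{-1}x$ and $\kappa^2(G_0^{-1})_{jj}$ for $j\ne j_0$. For a yes-graph, (5) and $\nu\le|r|$ give
$$1/K_r(G)\le(\mathrm{Tr}\,G^{-\nu})^{1/\nu}\le2^{1/\nu}\cdot16/\alpha .$$
For a no-graph, (6) gives $K_r(G)\le\lambda_{\min}(G)\le\alpha/R$ for every feasible schedule.

In both cases the instance belongs to $\mathcal C$ and is constructed in polynomial time. The bounds on $J^*$ for yes-graphs and no-graphs differ by the factor $R/(16\cdot2^{1/\nu})>n^{1-\varepsilon}$. Fact 1 now gives the claim. ∎

The middle inequalities of (5) and (6) need no change of coordinates. So minimizing the energy $x^\top G^{-1}x$ to one given target over relaxed schedules is equally hard, even for uncoupled oscillators.

### 3.4 Determinant and horizon length

Lemma 2 shows that the case $r=0$ must be excluded from Theorem 1, unless P = NP. The determinant is nevertheless hard at high precision.

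**Theorem 2 (determinant).** *Consider Problem 1 or Problem 2 with $r=0$, with $p$ part of the input, and with a positive optimal value. Unless P = NP, no algorithm computes the optimal value of $\log\det G(v)$ with additive error $2^{-d}$ in time $\mathrm{poly}(L,d)$.*

*Proof.* Apply Lemma 5 with $\varepsilon=1/2$ and $C_0=16$, and put $F=c^\top z$. For a yes-graph, $F(t_0)\ge3/4$ for some $t_0\in[0,1]$. For a no-graph, $|F|\le1/4$.

Let $C$ be an integer of polynomial length that exceeds $n$, $\|c\|$, $\|A_0c\|$ and a large absolute constant. Put $\delta=C^{-4}$ and $\alpha=C^{-7}$, and take a rational $T$ with $|T-\pi|\le C^{-6}$. All constants in $O(\cdot)$ below are absolute.

On $\mathbb R\times\mathbb R^n$ let $A=\mathrm{diag}(0,A_0)$ and
$$B=\begin{bmatrix}0&1&1\\ I_n&\delta A_0c&b_0\end{bmatrix},\qquad\beta=p=n+2 .$$
The first $n+1$ inputs have budget $T$, and the last has budget $\alpha$. By monotonicity we may assume that the first $n+1$ inputs are always active and that the schedule $v$ of the last one has integral $\alpha$.

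Let $W$ be the Gramian of the first $n+1$ inputs. The frequencies are odd, so $\int_0^\pi e^{A_0t}A_0c\,dt=-2c$. Hence, in the induced norm,
$$W=\pi I-2\delta\begin{bmatrix}0&c^\top\\c&0\end{bmatrix}+O(\delta^2C^2).$$
The last input generates $y(t)=[1,\ z(t)^\top]^\top$, with $\|y\|^2=1+m\le C$. The Neumann series gives
$$y^\top W^{-1}y=\frac{1+m}\pi+\frac{4\delta}{\pi^2}F+O(\delta/C).$$

The matrix $X=W^{-1/2}\big(\int vyy^\top dt\big)W^{-1/2}\succeq0$ has trace $O(\alpha C)$. Thus $\log\det(I+X)=\mathrm{Tr}\,X+O(\alpha^2C^2)$. Since $\alpha C^2=\delta/C$, we obtain
$$\log\det G-\log\det W=\frac{\alpha(1+m)}\pi+\frac{4\alpha\delta}{\pi^2}\Big(\frac1\alpha\int vF\,dt+O(1/C)\Big).$$

For a no-graph, $\alpha^{-1}\int vF\,dt\le1/4$ for every such $v$. For a yes-graph, $|\dot F|\le C^2$ shows that the binary schedule $v=1_{[t_0,t_0+\alpha]}$ gives at least $3/4-C^{-5}$.

Finally, $\log\det W$ is the optimal value of the instance with the last input deleted. Two calls with error $C^{-12}$ therefore distinguish the graphs, and they need only $d=O(\log C)$. ∎

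We finally consider the dependence on the horizon. For $p=1$ and the trace metric, $J(v)=\int qv\,dt$ with $q(t)=\|e^{At}b\|^2$, and $|\dot q|\le2\|A\|q$. For $0<\varepsilon\le1$, sample $q$ on a grid of step at most $\varepsilon/(8\|A\|)$ and spend the budget on the best cells. This approximates $J^*$ within $1+\varepsilon$. It takes one matrix exponential, $O(1+\|A\|T/\varepsilon)$ matrix-vector products and a sort. Under SETH, the exponent of $\|A\|T$ in this cost cannot be lowered.

**Theorem 3 (horizon length).** *Assume SETH, and let $r=1$ and $\delta\in(0,1)$. No algorithm, given $\varepsilon>0$ and an instance in $\mathcal C$, approximates $J^*$ within $1+\varepsilon$ in time $(\|A\|T)^{1-\delta}\,\mathrm{poly}(L,1/\varepsilon)$.*

*Proof.* Fix $k$, and take a $k$-CNF formula with $N$ variables and $C$ clauses, where $2\le C\le\mathrm{poly}(N)$. Put
$$g'=\lceil\log_2(400kC)\rceil,\quad g=\lceil g'/\delta\rceil,\quad Y=2^g,\quad D=2^{g+g'},\quad M=\lceil N/g\rceil .$$
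Both $Y$ and $D$ are polynomial in $N$. Split the variables into $M$ blocks of $g$ bits, adding dummy variables if necessary.

The Fejér kernel $\Phi(\theta)=|Y^{-1}\sum_{l=0}^{Y-1}e^{\mathrm il\theta}|^2$ satisfies $\Phi(0)=1$ and $\sum_{y=0}^{Y-1}\Phi(\theta-2\pi y/Y)=1$. Let $\varphi_i$ be the sum of those translates for which bit $i$ of $y$ is one. Then $0\le\varphi_i\le1$, and $\varphi_i(2\pi y/Y)$ equals bit $i$ of $y$. Bernstein's inequality gives $|\varphi_i'|\le Y$.

Let $f(t)$ be the expected number of satisfied clauses when bit $i$ of block $j$ is set to one with probability $\varphi_i(D^jt)$, independently for all $i$ and $j=1,\dots,M$. Each clause involves at most $k$ of these probabilities. Hence $F(t)=f(t)\cos t$ is a trigonometric polynomial with $\mathrm{poly}(N)$ terms. Its frequencies are odd and satisfy
$$\omega_{\max}\le1+kYD^M\le2^{(1+\delta)N}\mathrm{poly}(N).$$

If the formula is unsatisfiable, then $|F|\le C-1$. If the blocks $y_1,\dots,y_M$ form a satisfying assignment, put
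$$t_0=\frac{2\pi}Y\sum_jy_jD^{-j}\le\frac{4\pi}D .$$
As $Y$ divides $D$, the number $D^jt_0$ is within $4\pi/D$ of $2\pi y_j/Y$ modulo $2\pi$. Therefore
$$F(t_0)\ge C(1-4\pi kY/D)(1-t_0)\ge C-\tfrac18 .$$

Round the coefficients of $F$ to a rational vector $c$ of polynomial length with $|c^\top z-F|\le1/8$ everywhere. Then $|c^\top z|\le2C$, so $\|c\|^2\le8C^2$ by (2). Put $\alpha=1/(16C\omega_{\max})$ and $w=C-7/8\ge1$. In the unsatisfiable case $|c^\top z|\le w$ everywhere. In the satisfiable case Bernstein's inequality gives $c^\top z\ge w+1/2$ on $[t_0,t_0+\alpha]\subset[0,1/C]$.

Take $S=I+mcc^\top$ in (1), and put $\Lambda=2+m\|c\|^2$. Then
$$\|e^{At}b\|^2=me^{-2\sigma t}\big(1+\Lambda(c^\top z(t))^2\big).$$
In the unsatisfiable case $J^*\le\alpha m(1+\Lambda w^2)$. In the satisfiable case the schedule $1_{[t_0,t_0+\alpha]}$ exceeds this bound by a factor of at least
$$\Big(1-\frac1{10C}\Big)\Big(1+\frac{\Lambda w}{1+\Lambda w^2}\Big)\ge\Big(1-\frac1{10C}\Big)\Big(1+\frac1{2C}\Big)>1+\frac1{4C}.$$

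Since $\|S\|\le1+8mC^2$ and $\|S^{-1}\|\le1$, we have $\|A\|T\le2^{(1+\delta)N}\mathrm{poly}(N)$. Also $L\le\mathrm{poly}(N)$. With $\varepsilon=1/(4C)$, the supposed algorithm decides $k$-SAT in time $2^{(1-\delta^2)N}\mathrm{poly}(N)$. As $k$ is arbitrary, this contradicts SETH. ∎

## 4. Conclusion

We showed that exactness of the convex relaxation does not make sparsity-constrained controllability maximization tractable for data written in binary. On the single-input class $\mathcal C$, the best polynomial-time approximation factor for the trace, the minimum eigenvalue and the average energy has exponent exactly one in $n$, unless P = NP. Under SETH, time discretization has the best possible exponent in $\|A\|T$ for the single-input trace problem. For the determinant we proved hardness only at high precision and with several inputs. Whether $(\det G)^{1/n}$ admits a polynomial-time approximation scheme for general systems is not settled here.

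## References

Alon, N., Goldreich, O., Håstad, J., and Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3.

Ballotta, L. and Joseph, G. (2026). Minimal actuator selection for linear time invariant systems. arXiv:2601.08338.

Ballotta, L., Joseph, G., Abbas, W., Fosson, S.M., Murthy, C.R., Nagahara, M., Olshevsky, A., Poe, K., and Vidal, R. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.

Bell, P.C., Delvenne, J.-C., Jungers, R.M., and Blondel, V.D. (2010). The continuous Skolem-Pisot problem. *Theoretical Computer Science*, 411.

Feige, U. and Kilian, J. (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48.

Håstad, J. and Venkatesh, S. (2004). On the advantage over a random assignment. *Random Structures & Algorithms*, 25.

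Ikeda, T. and Kashima, K. (2018). Sparsity-constrained controllability maximization with application to time-varying control node selection. *IEEE Control Systems Letters*, 2.

Ikeda, T., Sakurama, K., and Kashima, K. (2021). Multiple sparsity constrained control node scheduling with application to rebalancing of mobility networks. arXiv:2108.12624.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62.

Jadbabaie, A., Olshevsky, A., Pappas, G.J., and Tzoumas, V. (2019). Minimal reachability is hard to approximate. *IEEE Transactions on Automatic Control*, 64.

Ohtsuka, T., Ikeda, T., and Kashima, K. (2022). Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints. arXiv:2203.12828.

Olshevsky, A. (2014). Minimal controllability problems. *IEEE Transactions on Control of Network Systems*, 1.

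Olshevsky, A. (2019). On a relaxation of time-varying actuator placement. arXiv:1912.09454.

Petrank, E. (1994). The hardness of approximation: Gap location. *Computational Complexity*, 4.

Plaisted, D.A. (1984). New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31.

Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27.

Ta-Shma, A. (2017). Explicit, almost optimal, epsilon-balanced codes. *Proceedings of the 49th ACM Symposium on Theory of Computing*.
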